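\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pco}{\pi_{\mathrm{CO}}}
\newcommand{\pdf}{\pi_{\mathrm{DF}}}
\newcommand{\pD}{\pi_{\Delta}}
\newcommand{\lH}{\underline{H}}
\newcommand{\uH}{\overline{H}}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}

\title{\scshape Sharp Bounds on Complier Distributions\\ in the Presence of Defiers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

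\begin{abstract}
\noindent
In this paper, we give a short and self-contained proof of the main theorem of \citet{noack2021}. The theorem bounds the outcome distributions of compliers, given the share of defiers and a limit on the Kolmogorov-Smirnov distance between the two groups, and it states that the bounds and all their convex combinations are attained. We observe that each bound is an envelope of vertical shifts of two identified functions. Such envelopes automatically satisfy the restrictions that the model places on increments, and all other restrictions follow from one chain of inequalities. The proof covers every real-valued outcome and also applies to weighted Kolmogorov-Smirnov distances.
\end{abstract}

\section{Introduction}

With a binary instrument and a binary treatment, the local average treatment effect (LATE) of \citet{imbens1994} is identified under the premise that there are no \textit{defiers}, units whose treatment moves against the instrument. Once defiers are admitted, the outcome distributions of \textit{compliers} are in general only partially identified. The same-sex instrument of \citet{angrist1998} is a standard example. Two boys lead some parents to have a third child, but they may lead parents who wanted two boys to stop.

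\citet{noack2021} develops a sensitivity analysis for this situation, which fixes the share of defiers and limits the Kolmogorov-Smirnov (KS) distance between the outcomes of compliers and defiers. Its central result, Theorem~1, gives explicit bounds on the distribution functions of compliers and states that these bounds, and their convex combinations, are themselves possible distribution functions of compliers. The sharp bounds on treatment effects and the robust regions of that paper are derived from this theorem.

In this paper, we give a simpler proof of it. The difficulty is that a candidate distribution function has to meet two kinds of restrictions at once. Its level must stay in a band, and its increments must lie between those of two identified functions, $L$ and $U$. The original proof enforces the two restrictions on increments one after the other and checks that the second correction does not undo the first. It then computes the tail limits of each bound, going through the four terms that define each side of the band.

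Our argument replaces this with two observations. First, each bound is built from vertical shifts of $L$ and $U$ by taking suprema and infima, and these operations preserve the restrictions on increments. Second, each bound lies between an edge of the band and the true distribution function. It therefore stays in the band, which settles its tail limits and the KS restriction together.

We proceed as follows. After a review of related work, Section~\ref{sec:setup} sets out the model and Section~\ref{sec:parameters} the sensitivity parameters. Section~\ref{sec:bounds} states the theorem, Section~\ref{sec:extension} extends it to weighted distances, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:additional} relates our statement to the printed one, and Appendix~\ref{app:proofs} contains the complete proofs, which use no result from the literature.

\subsection*{Literature}
The theorem and the formulas for the bounds are due to \citet{noack2021}. So is the reduction to restrictions on levels and increments, which we prove again as Lemma~\ref{lem:feasible}. Our contribution is the passage from this reduction to the theorem. We know of no other proof of the theorem.\footnote{Our comparisons and equation numbers refer to the version of June 2021. \citet{picchetti2026} cites a version from 2026, which we have not seen.}

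Two further strands of work are relevant. The first studies mixtures of compliance groups. The decomposition that we start from underlies \citet{imbens1997} and \citet{kitagawa2015,kitagawa2021}, and bounds on a mixture component of known share go back to \citet{horowitz1995}. \citet{kline2013} use the KS distance as a sensitivity parameter for missing data. \citet{kedagni2024} bound the outcome distributions of the groups without restricting the distance between them, and \citet{picchetti2026} relaxes monotonicity and independence jointly for a binary outcome.

The second strand supplies our main device. Envelopes of shifted functions are the classical way to construct Lipschitz functions \citep{mcshane1934,whitney1934}; see \citet{romaguera2000} for Lipschitz conditions with an asymmetric distance, of which our restriction on increments is an instance. Tightening a band by means of a shape restriction is also familiar from work on confidence bands \citep[e.g.,][]{duembgen2003}.

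\section{Setup}\label{sec:setup}

Each unit has real-valued potential outcomes $(Y_0,Y_1)$ and binary potential treatments $(D_0,D_1)$. The instrument $Z$ is binary with $0<\Prob(Z=1)<1$. The data reveal the distribution of $(Y,D,Z)$, where $D=D_Z$ and $Y=Y_D$. The support of $Y$ is $\Y$.

The values $(0,1)$, $(1,0)$, $(1,1)$ and $(0,0)$ of $(D_0,D_1)$ define compliers (CO), defiers (DF), always takers (AT) and never takers (NT), as in \citet{angrist1996}. Group $T$ has population share $\pi_T$, and $F_d^T$ is the distribution function of $Y_d$ within it. The label $dT$ stands for AT if $d=1$ and for NT if $d=0$, and $\pi_d$ is the share of that group.

\begin{assumption}\label{ass:late}
(i) $Z$ is independent of $(Y_0,Y_1,D_0,D_1)$. (ii) The first stage $\pD=\Prob(D=1|Z=1)-\Prob(D=1|Z=0)$ is positive.
\end{assumption}

Let $Q_{dz}(y)=\Prob(Y\le y,D=d\,|\,Z=z)$. By independence, for $d\in\{0,1\}$,
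\begin{equation}\label{eq:mixture}
Q_{dd}=\pco F_d^{CO}+\pi_dF_d^{dT},\qquad
Q_{d(1-d)}=\pdf F_d^{DF}+\pi_dF_d^{dT}.
\end{equation}

\section{Sensitivity Parameters}\label{sec:parameters}

The first sensitivity parameter is the share of defiers, $\pdf$. Letting $y\to\infty$ in \eqref{eq:mixture} shows that it determines the other shares: $\pco=\pD+\pdf>0$ and $\pi_d=\Prob(D=d|Z=1-d)-\pdf$. The second parameter, $\delta\in[0,1]$, limits outcome heterogeneity through
\begin{equation}\label{eq:ks}
|F_d^{CO}(y)-F_d^{DF}(y)|\le\delta\qquad\text{for all $y$ and $d\in\{0,1\}$}.
\end{equation}
This restriction is void if there are no defiers.\footnote{That $\delta$ is an upper bound on the distance, and not its exact value, is needed for the theorem to be true. See Appendix~\ref{app:ks}.}

We fix $(\pdf,\delta)$ throughout. A data generating process is \textit{compatible} if it satisfies Assumption~\ref{ass:late} and \eqref{eq:ks}, has a share $\pdf$ of defiers, and generates the observed distribution of $(Y,D,Z)$. With $G_d=(Q_{dd}-Q_{d(1-d)})/\pD$, subtracting the two equations in \eqref{eq:mixture} gives
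\begin{equation}\label{eq:difference}
\pco F_d^{CO}-\pdf F_d^{DF}=\pD G_d,
\quad\text{that is,}\quad
\pD\,(G_d-F_d^{CO})=\pdf\,(F_d^{CO}-F_d^{DF}).
\end{equation}
Given \eqref{eq:mixture}, restriction \eqref{eq:ks} is thus equivalent to $|F_d^{CO}-G_d|\le\varepsilon$ for both $d$, where $\varepsilon=\pdf\,\delta/\pD$.

\section{Partial Identification of Distribution Functions}\label{sec:bounds}

\subsection{Preliminaries}
All functions are defined on $\R$, and inequalities between them hold pointwise. Let $q_{dz}$ be the density of $Q_{dz}$ with respect to the distribution $\lambda$ of $Y$. It exists whether $Y$ is discrete, continuous or neither. With $x^+=\max\{x,0\}$, define
\[
L_d(y)=\frac1{\pco}\int_{(-\infty,y]}\bigl(q_{dd}-q_{d(1-d)}\bigr)^+\,d\lambda,
\qquad
U_d(y)=\frac{Q_{dd}(y)}{\pco}.
\]
The difference $U_d-L_d$ has density $\min\{q_{dd},q_{d(1-d)}\}/\pco$ and is therefore nondecreasing. The functions whose increments lie between those of $L_d$ and $U_d$ form the class
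\[
\K_d=\{F:\R\to\R \;:\; F-L_d\text{ and }U_d-F\text{ are nondecreasing}\}.
\]

\subsection{Preliminary Bounds}
The band that restricts the level of $F_d^{CO}$ is given by
\begin{align*}
\lH_d(y)&=\max\Bigl\{0,\;\; U_d(y)-\frac{\pi_d}{\pco},\;\; \frac{\pD}{\pco}\sup_{t\le y}G_d(t),\;\; \sup_{t\le y}G_d(t)-\varepsilon\Bigr\},\\
\uH_d(y)&=\min\Bigl\{1,\;\; U_d(y),\;\; \frac{\pD}{\pco}\inf_{t\ge y}G_d(t)+\frac{\pdf}{\pco},\;\; \inf_{t\ge y}G_d(t)+\varepsilon\Bigr\}.
\end{align*}
Together, the band and the class $\K_d$ exhaust the content of the model.

\begin{lemma}\label{lem:feasible}
Let the four shares implied by $\pdf$ be nonnegative, and let $\pD>0$. Two functions $F_0,F_1$ are the distribution functions of compliers under some compatible data generating process if and only if $F_d\in\K_d$ and $\lH_d\le F_d\le\uH_d$ for $d\in\{0,1\}$.
\end{lemma}

\subsection{Identification Result}
In our notation, the bounds (12) and (13) of \citet{noack2021} are
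\begin{align}
\lF_d(y)&=U_d(y)-\inf_{t\ge y}\Bigl(U_d(t)-L_d(t)+\inf_{s\le t}\bigl(L_d(s)-\lH_d(s)\bigr)\Bigr),\label{eq:lower}\\
\uF_d(y)&=L_d(y)-\sup_{t\ge y}\Bigl(L_d(t)-U_d(t)+\sup_{s\le t}\bigl(U_d(s)-\uH_d(s)\bigr)\Bigr).\label{eq:upper}
\end{align}

\begin{theorem}[\citealp{noack2021}, Theorem 1]\label{thm:main}
Let Assumption~\ref{ass:late} hold, and let the true data generating process be compatible with $(\pdf,\delta)$. Then
\[
\lF_d(y)\le F_d^{CO}(y)\le\uF_d(y)\qquad\text{for all $y\in\R$ and $d\in\{0,1\}$}.
\]
Furthermore, for any $\alpha_0,\alpha_1\in[0,1]$, there is a compatible data generating process under which the distribution function of $Y_d$ among compliers is $\alpha_d\lF_d+(1-\alpha_d)\uF_d$ for both values of $d$.
\end{theorem}

\begin{remark}
The proof rests on rewriting the bounds as
\begin{align}
\lF_d(y)&=\sup_{s}\Bigl[\lH_d(s)+\min\{L_d(y)-L_d(s),\;U_d(y)-U_d(s)\}\Bigr],\label{eq:envlower}\\
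\uF_d(y)&=\inf_{s}\Bigl[\uH_d(s)+\max\{L_d(y)-L_d(s),\;U_d(y)-U_d(s)\}\Bigr].\label{eq:envupper}
\end{align}
The bracket in \eqref{eq:envlower} is the lowest value at $y$ that a member of $\K_d$ can take if it passes through the lower edge of the band at $s$. The bracket in \eqref{eq:envupper} is the highest value for the upper edge.
\end{remark}

\begin{remark}
The theorem is stated for both treatment states jointly. This is the form needed for treatment effects, which pair the lower bound in one state with the upper bound in the other.
\end{remark}

\section{Extension to Weighted Distances}\label{sec:extension}

\citet[footnote 9]{noack2021} points out that a weighted KS restriction would be more informative in the tails, but expects it to be less tractable. Our proof does not depend on the shape of the band, so it covers this case as well.

\begin{corollary}\label{cor:weighted}
Let $w:\R\to[0,1]$ be any function, and replace $\delta$ in \eqref{eq:ks} by $w(y)$. Then Theorem~\ref{thm:main} and formulas \eqref{eq:envlower}--\eqref{eq:envupper} hold with $\lH_d$ and $\uH_d$ replaced by
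\[
\max\Bigl\{0,\;U_d-\frac{\pi_d}{\pco},\;G_d-\frac{\pdf}{\pD}w\Bigr\}
\quad\text{and}\quad
\min\Bigl\{1,\;U_d,\;G_d+\frac{\pdf}{\pD}w\Bigr\}.
\]
\end{corollary}

For $w\equiv\delta$, these bounds must agree with those of Theorem~\ref{thm:main}, since both pairs are valid and attained. The running suprema and infima of $G_d$ and the third terms of $\lH_d$ and $\uH_d$ are therefore not needed to compute the sharp bounds.

\section{Conclusion}\label{sec:conclusion}

The possible distribution functions of compliers are the members of $\K_d$ that lie in a band. Because $\K_d$ is closed under shifts, suprema and infima, this set has a smallest and a largest element, and these are the bounds of \citet{noack2021}. Their validity, their sharpness and the extension to weighted distances all follow from this one property.

\appendix

\section{Additional Materials}\label{app:additional}

This appendix shows that Theorem~\ref{thm:main} is the full theorem of \citet{noack2021}. It is not used in the proofs.

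\subsection{Notation}
The integral in the definition of $L_d$ is the largest value of $\int_{B\cap(-\infty,y]}(q_{dd}-q_{d(1-d)})\,d\lambda$ over Borel sets $B$. It thus equals the function $\widetilde G_d^+$ of the source, and $L_d=\pD G_d^+/\pco$. In three places the source contains a misprint, and we follow the version that its own arguments use.
\begin{enumerate}
\item We take $G_d$ from its equation (3), and not from the covariance ratio displayed before it.
\item We take $G_d^+=\widetilde G_d^+/\pD$, as in the proof of its Lemma~B.1. Its Section~4.1.2 divides by $\pco$.
\item We take the third term of $\uH_d$ from its equation (6). In its equation (9), the factor $\pD$ also multiplies $\pdf$. That term tends to $\pD(1+\pdf)/\pco<1$ as $y\to\infty$ whenever $\pdf>0$, so it cannot be an upper bound for a distribution function.
\end{enumerate}

\subsection{The Kolmogorov-Smirnov Restriction}\label{app:ks}
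The source describes $\delta$ as a bound and uses only \eqref{eq:ks} in the proof of its theorem, but the display that introduces $\delta$ has an equality sign. The first claim of Theorem~\ref{thm:main} holds under both readings. The second claim would be false if the maximal distance had to equal $\delta$, as the following example shows.

Let $\pco=2/5$, let the other three shares be $1/5$, and let $Y_0=0$ for all units. Let $Y_1$ be $0$ for always takers, $1$ for defiers, and Bernoulli$(1/2)$ for compliers. The distance is $\delta=1/2$, and $G_1(0)=1$. The same data arise if $Y_1$ is $1$ for always takers and $0$ for compliers and defiers, so $\uF_1(0)=1$. By \eqref{eq:difference}, any process with these data and shares and with $F_1^{CO}(0)=1$ has $F_1^{DF}(0)=1$. Compliers and defiers then both have $Y_0=Y_1=0$, and their distance is $0$ rather than $1/2$.

\subsection{The Support of the Outcome}
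Under the assumptions of Theorem~\ref{thm:main}, the bounds at $y\in\Y$ do not change if all suprema and infima are taken over $\Y$ instead of $\R$. Indeed, every function involved has the same value at $s$ as at the largest point of $\Y$ not exceeding $s$. Only the points below $y_0=\min\Y$, if this minimum exists, remain to be considered. There $G_d=0$, which does not affect $\lH_d$, and the brackets in \eqref{eq:envlower} and \eqref{eq:envupper} equal $L_d(y)$ and $U_d(y)$. The choice $s=y_0$ does at least as well, because $\lH_d(y_0)\ge\pD G_d(y_0)^+/\pco=L_d(y_0)$ and $\uH_d(y_0)\le U_d(y_0)$.

\section{Proofs of Main Results}\label{app:proofs}

We fix $d$ and drop it from the names of functions. We write $Q=Q_{dd}$ and $R=Q_{d(1-d)}$, with densities $q$ and $r$.

\subsection{Proof of Lemma~\ref{lem:feasible}}

\paragraph{Necessity.}
Let $F=F^{CO}$ under a compatible process. By \eqref{eq:mixture} and \eqref{eq:difference}, the measure $\pco\,dF$ lies below $dQ$ and above $dQ-dR$. It is nonnegative, so its density lies between $(q-r)^+$ and $q$. Hence $F\in\K$. Since distribution functions take values in $[0,1]$, equations \eqref{eq:mixture}--\eqref{eq:difference} also give
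\begin{equation}\label{eq:band}
0\le F\le1,\qquad U-\frac{\pi_d}{\pco}\le F\le U,\qquad |F-G|\le\varepsilon,
\end{equation}
as well as $\pD G\le\pco F\le\pD G+\pdf$. As $F$ is nondecreasing, $G(y)$ can be replaced by $\sup_{t\le y}G(t)$ in the lower bounds and by $\inf_{t\ge y}G(t)$ in the upper bounds. This yields $\lH\le F\le\uH$.

\paragraph{Sufficiency.}
Let $F\in\K$ and $\lH\le F\le\uH$, so that \eqref{eq:band} holds. Put $A=Q-\pco F$ and $B=R-A$. The three functions
\[
F=(F-L)+L,\qquad A=\pco(U-F),\qquad B=\pco(F-L)+\int_{(-\infty,\,\cdot\,]}(r-q)^+\,d\lambda
\]
are nondecreasing. They are also right-continuous, because $\pco F+A=Q$ and $A+B=R$ are. Since $U$ increases from $0$ to $1+\pi_d/\pco$, the first two conditions in \eqref{eq:band} force $F(-\infty)=0$ and $F(\infty)=1$. Thus $F$ is a distribution function, $A$ increases from $0$ to $\pi_d$, and $B$ increases from $0$ to $\pdf$. We can therefore write $A=\pi_dF^{dT}$ and $B=\pdf F^{DF}$ with distribution functions $F^{dT}$ and $F^{DF}$, chosen arbitrarily if the share is zero. With $F^{CO}=F$, they satisfy \eqref{eq:mixture}. By \eqref{eq:difference} and the last condition in \eqref{eq:band}, they also satisfy \eqref{eq:ks}.

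Do this for both values of $d$. Draw the group according to the four shares and, given the group, draw $Y_0$ and $Y_1$ independently from the distributions just constructed. Set $Y_0$ of always takers and $Y_1$ of never takers to any point of $\Y$. Draw $Z$ independently from its observed distribution. By \eqref{eq:mixture}, this process generates the observed distribution of $(Y,D,Z)$, so it is compatible. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part I: The bounds belong to $\K$.}
Let $M=U-L$. Removing the parentheses in \eqref{eq:lower} and \eqref{eq:upper} gives
\begin{align*}
\lF(y)&=\sup_s\;\sup_{t\ge\max\{s,y\}}\bigl[\lH(s)+U(y)-L(s)-M(t)\bigr],\\
\uF(y)&=\inf_s\;\inf_{t\ge\max\{s,y\}}\bigl[\uH(s)+L(y)-U(s)+M(t)\bigr].
\end{align*}
These values are finite, as all functions are bounded. Since $M$ is nondecreasing, $t=\max\{s,y\}$ is optimal in both lines. Substituting $M(t)=\max\{M(y),M(s)\}$ gives \eqref{eq:envlower} and \eqref{eq:envupper}.

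The class $\K$ contains $L$ and $U$. Like the class of nondecreasing functions, it is closed under adding constants, under convex combinations, and under finite-valued pointwise suprema and infima. For fixed $s$, each bracket in \eqref{eq:envlower} and \eqref{eq:envupper} is the minimum or maximum of a shift of $L$ and a shift of $U$. Hence $\lF,\uF\in\K$.

\paragraph{Part II: The bounds enclose $F^{CO}$ and lie in the band.}
By Lemma~\ref{lem:feasible}, the true function $F^{CO}$ belongs to $\K$. So, in either order of $s$ and $y$, the difference $F^{CO}(y)-F^{CO}(s)$ lies between $L(y)-L(s)$ and $U(y)-U(s)$. The lemma also gives $\lH(s)\le F^{CO}(s)\le\uH(s)$. Adding these inequalities shows that every bracket in \eqref{eq:envlower} is at most $F^{CO}(y)$ and every bracket in \eqref{eq:envupper} is at least $F^{CO}(y)$. For $s=y$, the brackets equal $\lH(y)$ and $\uH(y)$. Therefore
\[
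\lH\;\le\;\lF\;\le\;F^{CO}\;\le\;\uF\;\le\;\uH .
\]
The inner inequalities are the first claim. By the whole chain and Part~I, every convex combination of $\lF$ and $\uF$ lies in the band and in $\K$. This holds for both values of $d$, so Lemma~\ref{lem:feasible} gives the second claim. \qed

\subsection{Proof of Corollary~\ref{cor:weighted}}
The new band is \eqref{eq:band} with $\varepsilon$ replaced by $\pdf w(y)/\pD$. In the proof of Lemma~\ref{lem:feasible}, the necessity part establishes \eqref{eq:band} point by point, and the sufficiency part uses the band only through \eqref{eq:band}. The lemma therefore holds for the new band. The proof of Theorem~\ref{thm:main} needs only this lemma and the boundedness of the band. \qed

\begin{thebibliography}{99}
\small
\bibitem[Angrist and Evans(1998)]{angrist1998}
Angrist, J. D., and W. N. Evans (1998): ``Children and Their Parents' Labor Supply: Evidence from Exogenous Variation in Family Size,'' \textit{American Economic Review}, 88, 450--477.

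\bibitem[Angrist et al.(1996)]{angrist1996}
Angrist, J. D., G. W. Imbens, and D. B. Rubin (1996): ``Identification of Causal Effects Using Instrumental Variables,'' \textit{Journal of the American Statistical Association}, 91, 444--455.

\bibitem[D\"umbgen(2003)]{duembgen2003}
D\"umbgen, L. (2003): ``Optimal Confidence Bands for Shape-Restricted Curves,'' \textit{Bernoulli}, 9, 423--449.

\bibitem[Horowitz and Manski(1995)]{horowitz1995}
Horowitz, J. L., and C. F. Manski (1995): ``Identification and Robustness with Contaminated and Corrupted Data,'' \textit{Econometrica}, 63, 281--302.

\bibitem[Imbens and Angrist(1994)]{imbens1994}
Imbens, G. W., and J. D. Angrist (1994): ``Identification and Estimation of Local Average Treatment Effects,'' \textit{Econometrica}, 62, 467--475.

\bibitem[Imbens and Rubin(1997)]{imbens1997}
Imbens, G. W., and D. B. Rubin (1997): ``Estimating Outcome Distributions for Compliers in Instrumental Variables Models,'' \textit{Review of Economic Studies}, 64, 555--574.

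\bibitem[K\'edagni et al.(2024)]{kedagni2024}
K\'edagni, D., H. Wu, and Y. Cui (2024): ``Robust Identification in Randomized Experiments with Noncompliance,'' arXiv:2408.03530.

\bibitem[Kitagawa(2015)]{kitagawa2015}
Kitagawa, T. (2015): ``A Test for Instrument Validity,'' \textit{Econometrica}, 83, 2043--2063.

\bibitem[Kitagawa(2021)]{kitagawa2021}
Kitagawa, T. (2021): ``The Identification Region of the Potential Outcome Distributions under Instrument Independence,'' \textit{Journal of Econometrics}, 225, 231--253.

\bibitem[Kline and Santos(2013)]{kline2013}
Kline, P., and A. Santos (2013): ``Sensitivity to Missing Data Assumptions: Theory and an Evaluation of the U.S. Wage Structure,'' \textit{Quantitative Economics}, 4, 231--267.

\bibitem[McShane(1934)]{mcshane1934}
McShane, E. J. (1934): ``Extension of Range of Functions,'' \textit{Bulletin of the American Mathematical Society}, 40, 837--842.

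\bibitem[Noack(2021)]{noack2021}
Noack, C. (2021): ``Sensitivity of LATE Estimates to Violations of the Monotonicity Assumption,'' arXiv:2106.06421, version of June 10, 2021.

\bibitem[Picchetti(2026)]{picchetti2026}
Picchetti, P. (2026): ``Sensitivity Analysis for Instrumental Variables Under Joint Relaxations of Monotonicity and Independence,'' arXiv:2603.25529.

\bibitem[Romaguera and Sanchis(2000)]{romaguera2000}
Romaguera, S., and M. Sanchis (2000): ``Semi-Lipschitz Functions and Best Approximation in Quasi-Metric Spaces,'' \textit{Journal of Approximation Theory}, 103, 292--301.

\bibitem[Whitney(1934)]{whitney1934}
Whitney, H. (1934): ``Analytic Extensions of Differentiable Functions Defined in Closed Sets,'' \textit{Transactions of the American Mathematical Society}, 36, 63--89.
\end{thebibliography}

\end{document}
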